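# A Recency-Based Policy with the Exact Minimax Constant for Switching Bandits with Separated Changes

Claude

*Autonomous unpublished manuscript*

*Abstract*—Multi-band spectrum sensing is studied as a bandit problem with $K$ bands and rewards in $[0,1]$, whose distributions are constant on each of at most $S$ unknown segments of a horizon $n$. The minimax regret against the best band of each segment is known to be $\sqrt{KSn}$ up to constant and logarithmic factors. We determine its leading constant in two regimes. In both, $S$ and $n/(KS)$ tend to infinity and the policy knows the parameters of the problem class.

In the first regime $K\ge2$ is arbitrary. The best band leads by at least a margin that tends to zero but exceeds $\sqrt{KS/n}$ by a polylogarithmic factor, and the segments last at least a specified vanishing fraction of $n/S$. The minimax regret is then $(1+o(1))\sqrt{(K-1)Sn/2}$.

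The second regime has no margin or spacing condition, but $K$ and $n/(KS)$ must exceed fixed powers of $\ln(Kn/S)$. If the means lie in a slowly shrinking interval around $\theta$, the minimax regret is $(1+o(1))\sqrt{2\theta(1-\theta)KSn}$. With unrestricted means, the constant in front of $\sqrt{KSn}$ is asymptotically between $1/\sqrt2$ and $1$.

The policies explore by recency: a band earns credit while it waits, and spends it when it is sensed and pays less than the current price.

*Index Terms*—Cognitive radio, non-stationary multi-armed bandit, recency-based exploration, minimax regret, change detection

## I. INTRODUCTION

A secondary user in a cognitive radio network can sense only a small part of the spectrum at a time. It must divide its attention between bands known to give high data rates and bands that might be better. This is a multi-armed bandit problem. For stationary data rates, Lai and Robbins [2] found both the order of the unavoidable loss and its exact constant.

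Oksanen and Koivunen [1] proposed exploring by *recency*. Their index adds a bonus $g(t/\tau_k)$ to the sample mean of band $k$, where $\tau_k$ is the last time the band was sensed. They chose $g$ with the Lai–Robbins constant as the target. They also noted that real data rates change with traffic and mobility, and suggested that an exploration bonus could be retuned for this case [1, Sec. III-C].

Some retuning is necessary. Suppose two bands pay $1/2$ and $0$. After sensing the second at time $t$, the policy of [1] ignores it until time $g^{-1}(1/2)\,t$. If the band improves in between, the loss is linear in time.

For changing rewards, however, there has been no counterpart of the Lai–Robbins constant to aim for. How much reward must a radio spend on watching bands that it believes to be poor, and what is the best way to spend it? This paper answers the question to first order in two asymptotic regimes.

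*A. Contributions and structure of the paper*

- For any number of bands, under a margin and a spacing condition, we give a policy that loses asymptotically at most $\rho$ per slot and $(K-1)/(8\rho)$ per segment, where $\rho$ is a small design parameter (Theorem 1).
- For many bands, we give a policy that needs neither condition. Its leading term contains no logarithm (Theorem 2).
- We prove a lower bound for all policies (Theorem 3). It matches Theorem 1 as the permitted margin tends to zero, and it matches Theorem 2 as the range of the means shrinks (Corollary 1).

Section II reviews earlier work and Section III states the model. Section IV presents the policies, Section V gives the lower bound, and Section VI concludes. The proofs are in the appendices.

## II. RELATED WORK

The Exp3.S policy [3], tuned with $S$ and $n$, has regret $O(\sqrt{KSn\ln(Kn)})$. Garivier and Moulines [4] analyzed discounted and sliding-window policies. They also showed that a policy with stationary regret $R$ suffers regret of order at least $n/R$ in some environment with two changes. Our results give the sharp constant for a tradeoff of this kind.

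Policies that combine forced exploration with change detection [5]–[8] attain square-root regret up to logarithmic factors under detectability conditions. Adaptation to an unknown number of changes is studied in [9]–[11], and dependence on the variance in [12]. These works concern the order of the regret. To our knowledge, none of them identifies its leading minimax constant.

The closest earlier mechanism is the data-efficient CUSUM test of Banerjee and Veeravalli [14]. It modifies Page's test [13] by skipping observations for a time proportional to the undershoot of a log-likelihood ratio. A related dynamic sampling scheme appears in [15]. Our credit rule uses the same waiting mechanism, with rewards in place of likelihood ratios, so the distributions before and after a change need not be known.

Other ingredients also have precedents. Cumulative reward relative to an aspiration level is used in [16], sampling rates inversely proportional to the gaps in [17], and bonuses inversely proportional to the sample count in [18]. The proofs use Kingman's inequality [19], the "new worse than used" property of geometric sums [20], the change-of-measure method of [21], the weight measure of an interval [22], and Harris' inequality [23].

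## III. PROBLEM FORMULATION

### A. System model

In slot $t=1,\dots,n$ the radio senses a band $k(t)\in\{1,\dots,K\}$, where $K\ge2$. It receives and observes only the reward $x(t)=x_{k(t)}(t)\in[0,1]$. Policies may be randomized.

An *environment* is fixed in advance. It partitions the horizon into at most $S$ intervals, called *segments*. The reward vectors are independent over time and identically distributed within each segment. Any number of bands may change at a boundary. We write $\mu_k(t)$ for the means and $\mu^*(t)=\max_k\mu_k(t)$. Within a segment we drop $t$ and fix a best band $k^*$.

An environment has *margin* $\Delta$ if $\mu^*-\mu_k\ge\Delta$ for all $k\ne k^*$ in every segment. It has *spacing* $d$ if every segment except possibly the last has at least $d$ slots.

### B. Objective

The regret is

$$
R(n)=\mathrm E\sum_{t=1}^n\big(\mu^*(t)-\mu_{k(t)}(t)\big).
$$

The minimax regret $R^*$ of a class of environments is the infimum over policies of the supremum of $R(n)$ over the class.

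### C. Discussion on the system model

The policy knows neither the change times nor the distributions. The margin and spacing conditions do not require a change to affect the band in use, or to have any minimum size. The costly changes are those that only exploration can reveal.

## IV. THE PROPOSED POLICY

### A. Surveys and credits

The parameter $\rho\in(0,1)$ is the reward per slot that the radio is willing to spend on exploration. Put

$$
c=\frac{\rho}{K-1},\qquad \Lambda=\ln\frac K\rho,\qquad b=\frac\Lambda\delta,\qquad m=\Big\lceil\frac{K\Lambda^3}{\delta^2}\Big\rceil .
$$

The precision $\delta$ is specified below and always satisfies $\rho\Lambda^3\le\delta\le1/\Lambda$. Both policies repeat a cycle consisting of a *survey* and a *watch*.

A survey runs a fresh copy of Exp3.S for $m$ slots, with its parameters set to $\alpha=1/m$ and $\gamma=\sqrt{K\ln(Km)/m}$. It returns its average reward $\hat\mu$ and an *incumbent* $a$, the band sensed in a uniformly random slot of the survey.

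A watch has a fixed *price* $y$ and maintains *credits* $B_k$, initially zero. Slot $t$ of a watch proceeds as follows.

1. Add $c$ to every credit.
2. If $t\equiv2k\pmod{2K}$ for a band with $B_k>0$, *inspect* that band: sense it and add $x_k(t)-y$ to $B_k$. If now $B_k\ge b$, raise a *credit alarm*.
3. Otherwise the slot is *free*.

Any alarm ends the watch and starts a new survey. Between inspections, a credit grows by the linear recency bonus $c\,(t-\tau_k)$. The two policies differ mainly in how they use the free slots.

### B. Policy for separated changes

**Policy 1.** Let $\delta=\min\{\Delta/\Lambda,\Lambda\sqrt\rho\}$, $y=\hat\mu$ and $G=\lceil\Lambda/c\rceil$. Note that $G\le m$. Only the bands $k\ne a$ have credits.

- In each free slot, sense $a$ and update two statistics, initially zero, by $D^\pm\leftarrow\big(D^\pm\pm(x(t)-y)-2\delta\big)^+$. Raise an alarm if either reaches $b$.
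- In the first slot of the watch, and in every slot divisible by $G$, add a *gift* $y\zeta$ to the credits in step 1. Here $\zeta$ is a fresh uniform variable on $[0,1]$.

**Theorem 1.** *There are absolute constants $C$ and $\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$ and $\rho\Lambda^4\le\Delta\le1$, then in every environment with margin $\Delta$ and spacing $3m$, Policy 1 satisfies*

$$
R(n)\le\Big(1+\frac C\Lambda\Big)\Big(\rho n+\frac{(K-1)S}{8\rho}\Big). \tag{1}
$$

*Without the spacing condition, (1) holds with 4 in place of 8.*

*Proof:* See Appendix B. ∎

### C. Policy for many bands

Without a margin, many bands may be almost tied with the incumbent. The second policy inspects at a slightly raised price and settles near-ties in the free slots. It reuses the inspection samples there, so exploration is paid for only once.

Suppose all means lie in a known closed interval $\mathcal I\subseteq[0,1]$, and put

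$$
v(\mathcal I)=\max\{\mu(1-\mu)+2y(\mu-y):\ y,\mu\in\mathcal I,\ y\le\mu\}.
$$

Then $v([0,1])=1/2$, and $v(\mathcal I)\to\theta(1-\theta)$ as $\mathcal I$ shrinks to a point $\theta$.

**Policy 2.** Let $\delta=\rho\Lambda^3$. Project $\hat\mu$ onto $\mathcal I$ and set $y=\hat\mu+4\delta$. All bands have credits. Let $L$ be the least multiple of $4K$ that is at least $K/(\rho^2\Lambda^5)$, and put $n_0=\lceil L\Lambda^{-6}\rceil$ and $Q=\Lambda/\rho$.

- *Frames.* The watch is divided into frames of $L$ slots. All credits are reset to zero at the start of each frame.
- *Ledgers.* Ledger $f$ opens at the start of frame $f-1$. It records the inspections of frame $f-1$ and the free-slot samples of frame $f$. Ledger 1 opens with the watch and contains no inspections.
- *List.* A band joins a list when it raises a credit alarm or reaches $n_0$ samples in one ledger. The list persists across cycles and is emptied every $\lceil\Lambda K/\rho^2\rceil$ slots.
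- *Index.* When a ledger opens, set $q_k=cL+Q$ for the incumbent and the listed bands, and $q_k=cL$ for the rest. If band $k$ has $j$ samples in the ledger, with sum $s_k(j)$, its index is
$$
I_k(j)=\frac{s_k(j)+q_k}{j},\qquad I_k(0)=\infty .
$$
In a free slot of frame $f$, sense a band with the largest index in ledger $f$, breaking ties in a fixed order.
- *Further alarms.* Raise a *low alarm* after a free-slot sample taken at an index below $y-8\delta$. Raise a *high alarm* at the end of a frame if its first $L/4$ free-slot samples were all taken at indices above $y$.

**Theorem 2.** *There are absolute constants $C$ and $\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$, $K\ge\Lambda^{20}$ and $\rho\le\Lambda^{-6}$, then in every environment with means in $\mathcal I$, Policy 2 satisfies*

$$
R(n)\le\Big(1+\frac C\Lambda\Big)\rho n+\Big(v(\mathcal I)+\frac C\Lambda\Big)\frac{(K-1)S}{2\rho}. \tag{2}
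$$

*Proof:* See Appendix C. ∎

### D. Intuition on the constant

A poor band pays for its shortfall below $y$ out of its credit. It therefore costs about $c$ per slot, whatever its gap.

Now suppose its mean rises to $y+\epsilon$. Its cumulative shortfall is a random walk with negative drift, and has a finite maximum $W$. Once the band has earned about $W$, it is inspected at every opportunity and soon raises an alarm. Kingman's inequality gives $\mathrm EW\le\sigma^2/(2\epsilon)$, where $\sigma^2$ is the variance of its rewards. The regret while waiting is thus about

$$
\epsilon\cdot\frac{\mathrm EW}{c}\le\frac{\sigma^2}{2c}\le\frac1{8c},
$$

whatever the size of the change. Balancing $(K-1)cn$ against $S/(8c)$ gives $\sqrt{(K-1)Sn/2}$.

A large jump can cost more, because the band may be in debt when it occurs. But the best mean cannot make large upward jumps forever. It must also come down, and under the margin condition a large fall is cheap to handle. Appendix B shows that these savings cover the excess.

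## V. THE MATCHING LOWER BOUND

Limits in this section are taken along sequences of problems, and $K$ may be fixed or growing. Put

$$
\rho_0=\sqrt{KS/n},\qquad \lambda=\ln(Kn/S).
$$

**Theorem 3.** *Fix $\theta\in(0,1)$ and let $0<r\le1-\theta$. Suppose that $S\to\infty$, $d=o(n/S)$, $\rho_0=o(\Delta)$ and $\Delta=o(r)$. For Bernoulli environments with margin $\Delta$, spacing $d$ and means in $[\theta,\theta+r]$,*

$$
R^*\ge(1-o(1))\sqrt{2\theta(1-\theta)(K-1)Sn}.
$$

*Proof:* See Appendix D. ∎

**Corollary 1.** *Let $S\to\infty$ and $\rho_0\to0$.*

*(a) Suppose that $\rho_0\lambda^4\le\Delta\to0$ and*

$$
K\lambda^5/\Delta^2+7\lambda\sqrt{Kn/S}\ \le\ d=o(n/S).
$$

*For the class of all environments with margin $\Delta$ and spacing $d$,*

$$
R^*=(1+o(1))\sqrt{(K-1)Sn/2}.
$$

*(b) Suppose that $K\ge\lambda^{20}$ and $\rho_0\le\lambda^{-6}$. Fix $\theta\in(0,1)$, and let $r\to0$ with $\rho_0=o(r)$. For the class of all environments with means in $[\theta-r,\theta+r]$,*

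$$
R^*=(1+o(1))\sqrt{2\theta(1-\theta)KSn}.
$$

*(c) If $K\ge\lambda^{20}$ and $\rho_0\le\lambda^{-6}$, then for the class of all environments,*

$$
(1-o(1))\sqrt{KSn/2}\le R^*\le(1+o(1))\sqrt{KSn}.
$$

*Proof:* For the upper bounds, take $\rho=\sqrt{(K-1)S/(8n)}$ in (1) and $\rho=\sqrt{v(\mathcal I)(K-1)S/(2n)}$ in (2). In both cases $\rho\le\rho_0$ and $\Lambda=\lambda/2+O(1)\to\infty$. In (a) we also have $\rho\ge\rho_0/4$ and $m=\lceil K\max\{\Lambda^5/\Delta^2,\Lambda/\rho\}\rceil$, so eventually $3m\le d$.

For the lower bounds apply Theorem 3. In (a) use $\theta=r=1/2$. In (b) use $\Delta=\sqrt{r\rho_0}$ and $d=1$. In (c) make both choices. ∎

The required spacing in (a) is itself $o(n/S)$, so admissible values of $d$ exist. Part (a) also shows that the number 8 in (1) cannot be increased for any policy.

## VI. CONCLUSIONS

A linear recency bonus, repaid out of observed rewards, attains the exact asymptotic minimax regret in the two regimes of Corollary 1(a) and (b). In the first regime, the optimal product of the loss per slot and the loss per change is $(K-1)/8$.

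The exact constant for completely unrestricted environments remains open. We locate it within a factor $\sqrt2$ only when there are many bands. The optimal tuning uses $S/n$, and Markovian rewards within a segment are not treated. The error terms decay slowly, so Theorem 2 in particular is an asymptotic statement and not a design rule for systems of practical size.

## APPENDIX A
## COMMON LEMMAS

In Appendices A–C we write $\eta=1/\Lambda$, and $O(\cdot)$ hides absolute constants. We have $K/(2\rho)\le1/c\le K/\rho$ and $Kb=O(\eta^2/c)$. A quantity is *negligible* if it is $O(\eta)(\rho n+S/c)$.

The regret of a set of slots equals the expected sum of $\mu^*(t)-x(t)$ over it, provided that membership is decided before the reward is seen. Within a segment, the observations of a band may be read from an i.i.d. sequence drawn in advance, called a *stack*. A fresh stack may be started at any stopping time.

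A *piece* is a nonempty intersection of a watch with a segment. It is *inherited* if its survey began before the segment did. A segment has at most one inherited piece, which is then its first piece. The *debt* of a band is $U=(-B_k)^+$. At all times $-y\le B_k\le b+4$.

**Lemma 1** (cf. [19], [20]). *Let $X_i\in[0,1]$ be i.i.d. with mean $\mu=y+\epsilon$, where $y$ is real and $\epsilon>0$. Let $W=\sup_{j\ge0}\sum_{i\le j}(y-X_i)$. Then for $u\ge0$:*

*(a) $\mathrm P(W\ge u)\le e^{-8\epsilon u}$.*

*(b) $2\epsilon\,\mathrm EW\le\mu(1-\mu)$.*

*(c) $\mathrm E\min(W,u)\le\mathrm P(W\le u)\,\mathrm EW$.*

*Proof:* By Hoeffding's lemma, $\exp(8\epsilon\sum_{i\le j}(y-X_i))$ is a supermartingale, which gives (a). This argument needs only that the conditional means are at least $y+\epsilon$. It also applies with the signs reversed.

For (b), let $\xi=y-X$ be an increment independent of $W$. Then $(W+\xi)^+$ has the law of $W$. Put $Z=(W+\xi)^-$. Comparing first moments gives $\mathrm EZ=\epsilon$. Comparing second moments gives

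$$
2\epsilon\,\mathrm EW=\mathrm E\xi^2-\mathrm EZ^2\le\operatorname{Var}X\le\mu(1-\mu).
$$

Restarting the walk when it first exceeds $u$ gives $\mathrm E(W-u)^+\ge\mathrm P(W>u)\,\mathrm EW$, which is (c). ∎

A survey lying in one segment is *accurate* if $|\hat\mu-\mu^*|\le\delta$ and $\mu_a\ge\mu^*-\delta$. Otherwise it has *failed*.

**Lemma 2.** *Given the past, a survey that meets $H$ segments has regret $O(H\eta/c)$. If $H\le2$, then $\hat\mu\ge\min_t\mu^*(t)-\delta$ with probability $1-O(\eta)$, the minimum being over its slots. If $H=1$, it fails with probability $O(\eta)$.*

*Proof:* Extend the last segment beyond $n$ if necessary. By [3, Thm. 8.1], for any reward sequence in $[0,1]$, the expected regret of Exp3.S over $m$ slots against any action sequence with at most $H$ constant stretches is at most

$$
K\big(H\ln(K/\alpha)+e\alpha m\big)/\gamma+(e-1)\gamma m .
$$

Since $\ln(Km)\le2\Lambda$, this is $O(HK\Lambda^2/\delta)$, which is both $O(H\eta/c)$ and $O(H\eta m\delta)$.

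For $H\le2$, Markov's inequality shows that the average gap of the sensed bands is at most $\delta/2$ with probability $1-O(\eta)$. For $H=1$, the same holds for the gap of $a$. By Chebyshev's inequality, the average noise exceeds $\delta/2$ in absolute value with probability at most $1/(m\delta^2)\le\eta$. ∎

**Lemma 3.** *Suppose a band has mean $\mu=y+\epsilon>y$ and debt $U$. Define $W$ from its next inspection samples $X_i$, and let $N=\min\{j:\sum_{i\le j}(X_i-y)\ge b+1\}$. If no other alarm, reset or change intervenes, the band raises a credit alarm within*

$$
T=(U+W)/c+2KN
$$

*slots. Moreover $\epsilon\,\mathrm EN\le b+2$, and*

$$
\epsilon\,\mathrm ET\le\frac{h}{2c}+O(\eta^2/c),\qquad h=\mu(1-\mu)+2\epsilon U\le\tfrac12 .
$$

*Proof:* In the $i$th slot the credit is at least $ci-U-W$. Once this is positive, the band is inspected every $2K$ slots. The alarm occurs by the $N$th inspection. Wald's identity bounds $\mathrm EN$, and Lemma 1(b) bounds $\mathrm EW$. Finally, $h\le\mu(1-\mu)+2y(\mu-y)\le\mu-\mu^2/2\le1/2$. ∎

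**Lemma 4.** *For either policy, a charge of $O(\eta/c)$ per survey, watch, piece or segment has negligible expected total. So does a charge of $O(1/c)$ per failed survey. In particular, the regret of the surveys is negligible.*

*Proof:* Call an alarm *false* if it ends the watch of an accurate survey within that survey's segment. We first show that the number $F$ of false alarms has mean $O(ne^{-4\Lambda})$.

In such a watch, every band with a credit has mean at most $y-2\delta$. Suppose it raises a credit alarm at its $j$th inspection since its credit was last nonpositive. Its income over this period is at most $8\rho j+2$. Hence

$$
\sum_{i\le j}(X_i-y+8\rho)\ge b-2 .
$$

These increments have mean at most $-\delta$. By Lemma 1(a), the probability that this happens for some $j$ is at most $e^{-4\Lambda}$, for each possible slot of the first inspection.

The increments of $D^\pm$ also have mean at most $-\delta$, so the same argument applies from their last zero. Low and high alarms are treated in Step 1 of Appendix C.

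Let $J$ be the number of surveys and $J'$ the number that fail. At most $S$ surveys meet more than one segment. An accurate survey is either the last to begin in its segment or is followed by a false alarm. Thus $J\le2S+F+J'$.

Lemma 2 gives $\mathrm EJ'=O(\eta)\mathrm EJ$, and $e^{-4\Lambda}\le\rho c$. Therefore $\mathrm EJ=O(S+\rho cn)$. The number of pieces and the sum of $H$ over all surveys are both at most $S+J$. ∎

## APPENDIX B
## PROOF OF THEOREM 1

*Step 1: Regret of one piece.* Condition on the past at the start of a piece. Let $\tau$ be its length and put $\epsilon=\mu^*-y$.

Let $Y$ be the sum of $y-x(t)$ over its inspections. This equals the income of the credits plus their net decrease, so

$$
Y\le(1+\eta)\rho\tau+O(Kb).
$$

Since $D^-\le b+1$, the same sum over the free slots is at most $2\delta\tau+b+1$. The regret of the piece is therefore at most

$$
(1+\eta)\rho\,\mathrm E\tau+(\epsilon+2\delta)\,\mathrm E\tau+O(Kb). \tag{3}
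$$

There are three cases.

(i) Suppose $a=k^*$ and $\epsilon<3\delta$. Then $y-\mu_k\ge(1-3\eta)(\mu^*-\mu_k)$ for all $k\ne a$. The regret is at most $\mathrm EY/(1-3\eta)$.

(ii) Suppose $a=k^*$ and $\epsilon\ge3\delta$, or $a\ne k^*$ and $\epsilon<\Delta/2$. Then $|\mu_a-y|\ge\max(\epsilon,3\delta)$. Every second slot is free, so Wald's identity for the increments of $D^+$ or $D^-$ gives $|\mu_a-y|\,\mathrm E\tau=O(b)$. The middle term of (3) is at most $O(b)$.

(iii) Suppose $a\ne k^*$ and $\epsilon\ge\Delta/2$. Call such a piece *blind*. Here $\epsilon+2\delta\le(1+4\eta)\epsilon$, and Lemma 3 applies to $k^*$.

A piece whose survey was accurate in the same segment has $a=k^*$, so it is not blind. Blind pieces that follow failed surveys are covered by Lemma 4. Let $h_i$ be the quantity $h$ of Lemma 3 if segment $i$ has a blind inherited piece, and let $h_i=0$ otherwise. Summing over pieces gives

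$$
R(n)\le\rho n+\frac1{2c}\sum_{i\ge2}\mathrm Eh_i+O(\eta)(\rho n+S/c). \tag{4}
$$

Since $h_i\le1/2$, this proves the assertion without spacing. From now on assume spacing $3m$.

*Step 2: The expected debt is at most $y/2$.* Fix $i\ge2$. Let $t_0$ be the first slot of segment $i$, and let $\mu$ and $\mu'$ be the best means of segments $i$ and $i-1$.

Let $g$ be the last multiple of $G$ before $t_0$. It lies in segment $i-1$. Consider the cycle in progress at slot $g$, and let $y$ be its price. Since $m\ge G$, no later watch begins before $t_0$.

Let $\mathcal A$ be the event that this cycle's watch begins before $t_0$ and $y<\mu$. Let $U$ be the debt of the best band of segment $i$ at the end of slot $t_0-1$. Set $U=0$ if this watch has ended or that band is its incumbent.

On $\mathcal A$, let $g'$ be the later of $g$ and the first slot of the watch. A gift $y\zeta$ is paid at $g'$, and the watch pays no further gift before $t_0$. Condition on the past before this gift, which determines $\mathcal A$ and $y$. We claim that the conditional mean of $U$ is at most $y/2$.

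We may assume that $y>0$ and that the band has a credit. Condition also on its stack $X_1,X_2,\dots$ in segment $i-1$, and put $Z_j=\sum_{l\le j}(y-X_l)$. Its credit before $g'$ plus all its income through slot $t_0-1$ is $u=u_0+y\zeta$, for a fixed $u_0\ge-y$.

The $(j+1)$th inspection can occur only if $Z_j<u$. Hence $U\le\phi(u)$, where $\phi(u)$ is the overshoot of $(Z_j)_{j\ge0}$ when it first reaches $u$. We set $\phi(u)=0$ if it never does. This function satisfies $0\le\phi\le y$, and $\phi(u+s)=\phi(u)-s$ for $0\le s\le\phi(u)$.

The points $u\in[u_0,u_0+y]$ with $u+\phi(u)>u_0+y$ form an interval ending at $u_0+y$. Let $w$ be its left endpoint, or $w=u_0+y$ if it is empty. Then $\phi(u)\le w-u$ for $u<w$, and $\phi(u)\le w+y-u$ for $u>w$. This upper bound has average $y/2$ over $[u_0,u_0+y]$, which proves the claim.

*Step 3: A potential function.* Define

$$
\psi(z)=\int_0^z\min(s,1-s)\,ds .
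$$

It is increasing and $\frac12$-Lipschitz on $[0,1]$, with values in $[0,1/4]$. For $0\le y\le\mu\le1$,

$$
\mu(1-\mu)+y(\mu-y)\le\tfrac14+\psi(\mu)-\psi(y). \tag{5}
$$

Indeed, with $u=y-\frac12$ and $w=\mu-\frac12$, inequality (5) reads $u^2-uw+w^2\ge(w|w|-u|u|)/2$. The quantity $(u^2+w^2)/2$ lies between the two sides.

Put $\Psi_i=\frac14+\psi(\mu)-\psi(\mu')$, which is nonnegative. On $\mathcal A$ we have $h_i\le\mu(1-\mu)+2(\mu-y)U$. Step 2 and (5) give

$$
\mathrm E[h_i\mathbf 1_{\mathcal A}]\le\Psi_i\,\mathrm P(\mathcal A)+\tfrac12\,\mathrm E[(\mu'-y)^+\mathbf 1_{\mathcal A}]. \tag{6}
$$

Consider the last term. If the cycle's survey began in segment $i-1$, then on $\mathcal A$ it also ended there. In that case $\mu'-y\le\delta\le\eta$ unless the survey failed.

Otherwise the cycle supplies the inherited piece of segment $i-1$, and the spacing forces this piece to have at least $G$ slots. Cases (ii) and (iii) show that $\epsilon\,\mathrm E\tau=O(1/c)$ for every piece with $\epsilon\ge3\delta$. By Markov's inequality,

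$$
\mathrm E[\epsilon^+\mathbf 1\{\tau\ge G\}]\le3\delta+O(1/(cG))=O(\eta).
$$

The last terms of (6) therefore sum over $i$ to at most $O(\eta S)+\mathrm EJ'$.

Off $\mathcal A$, a blind inherited piece must belong to a watch that begins at or after $t_0$. Its initial debt is zero, so $h_i\le1/4$. If $\mu\ge\mu'$, this is at most $\Psi_i$.

If $\mu<\mu'$, the survey of that watch contains slot $t_0-1$ and meets only segments $i-1$ and $i$. By Lemma 2 its price is at least $\mu-\delta$ except with probability $O(\eta)$, and then the piece is not blind. In both cases,

$$
\mathrm E[h_i\mathbf 1_{\mathcal A^c}]\le\Psi_i\,\mathrm P(\mathcal A^c)+O(\eta).
$$

The potential telescopes, giving $\sum_{i\ge2}\Psi_i\le S/4$. Hence $\sum_i\mathrm Eh_i\le S/4+O(\eta S)+\mathrm EJ'$. Together with (4) and Lemma 4, this proves (1).## APPENDIX C
## PROOF OF THEOREM 2

Treat each emptying of the list as an additional segment boundary. This increases $S/c$ by $O(\eta\rho n)$. Give each ledger its own stack for each band and segment.

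Call a piece *large* if $\epsilon=\mu^*-y\ge\Lambda\delta$, and *moderate* otherwise. Write $\sigma^2=\mu^*(1-\mu^*)$. Note that

$$
\Lambda\delta L=\Theta(\eta/c),\qquad \rho L=\Theta(\eta^5/c). \tag{7}
$$

*Step 1: Accounting within a ledger.* Between two emptyings, $O(\Lambda^{12})$ bands join the list by their counts, and $O(\Lambda^4)$ join by alarms. The hypotheses on $K$ and $\rho$ then give

$$
\Gamma:=\sum_k(q_k+4)\le(1+O(\eta))\rho L .
$$

There are at most $n/L+2J$ ledgers. A charge of $(1+O(\eta))\rho L$ for each therefore totals $\rho n$ plus a negligible amount.

Take the first few samples of a ledger in time order. Suppose all were taken at index at least $p$, where $p\le y$, except possibly one that raises a low alarm. If $N_k$ of them come from band $k$, then

$$
s_k(N_k)\ge pN_k-(q_k+4). \tag{8}
$$

This follows from the index at that band's last nonexceptional sample. Every inspection is taken at an index above $y$, because the credit is positive and the income in a frame is at most $cL$. Thus (8) always applies with $p=y-8\delta$.

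We can now finish Lemma 4. After an accurate survey, all means are at most $y-3\delta$, and $\mu_a\ge y-6\delta$. A false low alarm requires the incumbent's index to fall below $y-8\delta$. This has probability at most $e^{-16\delta Q}$ per ledger.

By (8) with $p=y$, a false high alarm requires a partial sum of $x(t)-y+2\delta$ along the ledger to reach $\delta L/2-\Gamma\ge\delta L/4$. This has probability at most $e^{-2\delta^2L}$. Both bounds follow from Lemma 1(a), and both are at most $e^{-4\Lambda}$.

Call ledger $f\ge2$ *ordinary* if its two scheduled frames lie in one segment and the piece is moderate. This is known when the ledger opens.

For the other ledgers, (8) bounds the sum of $\mu^*(t)-x(t)$ by $\Gamma$ plus the sum of $(\epsilon+8\delta)^+$ over their slots. Each moderate piece meets $O(1)$ such ledgers, so by (7) these moderate slots contribute a negligible amount. A large piece of length $\tau$ contributes at most $(1+8\eta)\epsilon\tau$. It remains to treat the large pieces and the ordinary ledgers.

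*Step 2: Large pieces.* We show that, given the past,

$$
(1-O(\eta))\,\epsilon\,\mathrm E\tau\le\frac{2\epsilon U+\sigma^2P}{2c}+O(\eta/c). \tag{9}
$$

Here $U$ is the initial debt of $k^*$, and $P$ is the probability that $k^*$ raises a credit alarm in the piece.

Consider the part of the piece in one frame, with corresponding quantities $\tau'$, $U'$ and $P'$. Condition on everything except the upcoming inspection stack of $k^*$. Let $\tau_0$ be the length this part would have if $k^*$ were never inspected. It is fixed by the conditioning.

Use the notation of Lemma 3. Apart from causing its own alarm, the inspections of $k^*$ can only postpone a low alarm, and by at most $2N$ slots. Consequently,

$$
\tau'\le\min\{(U'+W)/c,\ \tau_0\}+2KN,
$$

and $k^*$ raises its alarm whenever $T\le\tau_0$.

Let $n_1=\lceil4b/\epsilon\rceil$ and $u=c\tau_0-U'-2Kcn_1$. Hoeffding's inequality gives $\mathrm P(N>n_1)\le e^{-2b\epsilon}\le\eta^2$. Hence $\mathrm P(W\le u)\le P'+\eta^2$. Also,

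$$
\tau'\le\big(U'+\min(W,u^+)\big)/c+2K(n_1+N).
$$

Parts (b) and (c) of Lemma 1 now give

$$
\epsilon\,\mathrm E\tau'\le(2\epsilon U'+\sigma^2P')/(2c)+O(\eta^2/c).
$$

Sum over the parts, of which there are at most $\tau/L+2$. Only the first can have an initial debt. By (7), $\eta^2/(cL)=O(\eta\epsilon)$, and (9) follows.

*Step 3: Regret of an ordinary ledger.* Let $M_{f-1}$ and $M_f$ be the numbers of inspections that the two frames would contain if run to completion. Given the past at the opening, they are i.i.d. Each is a sum of $K$ independent terms in $[0,L/(2K)]$. Thus $\mathrm E|M_{f-1}-M_f|\le n_0$, and the event

$$
\mathcal Z_f=\{|M_{f-1}-M_f|\le n_0\}
$$

fails with probability $O(\Lambda^{-8})$. A completed ledger has $L+M_{f-1}-M_f$ samples, and an interrupted one has no more.

Give position $j+1$ in the stack of band $k$ the *grade* $\min_{i\le j}I_k(i)$. Put $L_1=L-2n_0$. Let $p^-$ be the $L_1$th largest grade in the stacks of the bands other than $k^*$. Define

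$$
p_f=\max(p^-,\,y-8\delta),\qquad \underline I=\inf_jI_{k^*}(j).
$$

Until $L_1$ samples have been taken, some other band has index at least $p^-$. Hence the first $L_1$ samples satisfy the hypothesis of (8) with

$$
p=\min\{y,\max(p_f,\underline I)\}.
$$

Call a band *far* if its gap is at least $\Lambda^2\delta$. For far bands, apply (8) to the whole ledger at level $y-8\delta$. Since $\epsilon+8\delta\le2\eta\Lambda^2\delta$, their regret is at most $(1-2\eta)^{-1}\sum_{k\text{ far}}(q_k+4)$.

For the remaining bands, apply (8) at level $p$ to the first $L_1$ samples of the ledger. Their later samples have regret at most $3n_0\Lambda^2\delta=O(\eta\rho L)$. The regret of the ledger is therefore at most

$$
(1+O(\eta))\rho L+L\,\mathrm E(\mu^*-p)^+ .
$$

We always have $L(\mu^*-p)^+=O(\eta/c)$, by (7).

If $\max(p^-,\underline I)>y$, a high alarm ends the watch after frame $f$, unless it has already ended. This concerns at most two ledgers per watch, whose last terms are negligible. Otherwise $p=\max(p_f,\underline I)$.

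If $q_{k^*}$ includes $Q$, Lemma 1(a) gives $\mathrm E(\mu^*-\underline I)^+\le1/(8Q)\le\eta\rho$. Call the other ordinary ledgers *searching*. We must bound the sum of $L(\mu^*-p_f)^+$ over them.

*Step 4: The best band is paid for only once.* For a searching ledger $f$, condition on everything except the stack of $k^*$ in this ledger. This fixes $p_f$. Let $\mathcal E_f$ be the event that $I_{k^*}(j)>p_f$ for all $j$. For ledgers that are not searching, let $\mathcal E_f$ be empty.

If $p_f<\mu^*$, define $W$ at level $p_f$. Then $\mathcal E_f\supseteq\{W<cL\}$. Since $\mathrm E\min(W,u)\ge u\,\mathrm P(W>u)$, Lemma 1(c) gives $\mathrm P(W\le u)\ge u/(u+\mathrm EW)$ for $u>0$. Let $u\uparrow cL$, and use Lemma 1(b) and (7), to obtain

$$
L(\mu^*-p_f)^+\le\frac{\sigma^2+O(\eta)}{2c}\,\mathrm P(\mathcal E_f). \tag{10}
$$

Let $\mathcal V_f$ be the event that the following all hold when credit alarms of $k^*$ are ignored:

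- frame $f-1$ is completed without an alarm;
- no other band would raise a credit alarm in a completed frame $f$;
- $p^-\le y$.

If $\mathcal V_f$ fails, the actual watch ends by the end of frame $f$. This again concerns at most two ledgers per watch. Put $\mathcal V'_f=\mathcal V_f\setminus\mathcal E_{f-1}$.

Raising entries of the remaining stack can only increase the number of inspections of $k^*$ in frame $f-1$. This leaves fewer free slots, which can only prevent a low alarm. It does not affect the high alarm or the other conditions. Thus $\mathcal V'_f$ and $\mathcal E_f$ are both increasing events in independent variables.

Harris' inequality [23] states that such events satisfy $\mathrm P(\mathcal E_f)\mathrm P(\mathcal V'_f)\le\mathrm P(\mathcal E_f\cap\mathcal V'_f)$. Combining it with (10) gives

$$
\mathrm E\big[L(\mu^*-p_f)^+\mathbf 1_{\mathcal V'_f}\big]\le\frac{\sigma^2+O(\eta)}{2c}\,\mathrm P(\mathcal E_f\cap\mathcal V'_f). \tag{11}
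$$

On $\mathcal E_f\cap\mathcal V_f\cap\mathcal Z_f$, band $k^*$ is listed by the end of frame $f$. To see this, note that either it raises a credit alarm or the ledger is completed. In the latter case all samples were taken at indices above $p^-$. The other bands then supplied fewer than $L_1$ of at least $L-n_0$ samples, leaving more than $n_0$ to $k^*$.

After such a ledger, only ledger $f+1$ can still be searching in this segment, and $\mathcal V'_{f+1}$ fails. Hence, in each segment:

- $\mathcal E_f\cap\mathcal V_f\cap\mathcal Z_f$ occurs at most twice;
- $\mathcal E_f\cap\mathcal V'_f\cap\mathcal Z_f$ occurs at most once, and never if $k^*$ raised an alarm in an inherited large piece.

Failures of $\mathcal Z_f$ are negligible even at a charge of $1/c$ each, because $\Lambda^{-8}/c=O(\eta\rho L)$. Together with the first item and the count of failures of $\mathcal V_f$, this shows that the ledgers for which $\mathcal V'_f$ fails contribute a negligible amount.

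A large piece that is not inherited follows a failed survey, and is covered by (9) and Lemma 4. For each segment, add (9) for the inherited large piece, if there is one, to the sum of (11). By the second item, the probabilities multiplying $\sigma^2$ total at most one, apart from failures of $\mathcal Z_f$.

In a large piece $y\in\mathcal I$ and $U\le y$, so $\sigma^2+2\epsilon U\le v(\mathcal I)$. Each segment therefore contributes at most $(v(\mathcal I)+O(\eta))/(2c)$. This proves (2).

## APPENDIX D
## PROOF OF THEOREM 3

*Step 1: A random environment.* Fix $\beta\in(0,1/4)$ and put $\sigma^2=\theta(1-\theta)$. The bands are independent and Bernoulli. Initially band 1 has mean $\theta+\Delta$, and the others have mean $\theta$.

Divide time into blocks of length $\ell=\lceil\beta(1+3\beta)n/S\rceil$. In each *active* block, a *reflection* occurs with probability $\beta$. Its slot is uniform in the block, and its band $k$ is uniform among the suboptimal bands. From that slot on, $\mu_k=\mu^*-\Delta_k$ is replaced by $\mu^*+\Delta_k$.

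The first block, a final incomplete block, and the two blocks after each reflection are inactive. After every $\lceil1/\beta\rceil$ reflections, the initial means are restored at the boundary between those two blocks. All blocks become inactive after $\lfloor S/(1+2\beta)\rfloor$ reflections. The remaining blocks are active.

For large $S$ there are at most $S$ segments, and eventually the spacing is at least $\ell\ge d$. A reflection preserves the margin $\Delta$ and at most doubles $\mu^*-\theta$. All means thus stay in $[\theta,\theta+2^{\lceil1/\beta\rceil}\Delta]$, which is eventually contained in $[\theta,\theta+r]$.

By the law of large numbers, the limit on reflections is reached with probability $o(1)$. Each complete block after the first is therefore active with probability at least $1-2\beta-o(1)$.

*Step 2: Change of measure.* Fix a policy and an active block. Condition on the history and the environment before the block, and number its slots $1,\dots,\ell$. Let $\mathrm P_0$ be the law with no reflection in the block. Let $\mathrm P_{s,k}$ be the law when band $k$ is reflected at slot $s$.

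For a suboptimal band $k$, put $a_t=\mathrm P_0(k(t)=k)$, $A_t=\sum_{i<t}a_i$ and $A=A_{\ell+1}$. The regret in the block is at least $\sum_{k\ne k^*}\Delta_kF_k$, where

$$
F_k=(1-\beta)A+\frac{\beta}{(K-1)\ell}\sum_{s\le t}\mathrm P_{s,k}(k(t)\ne k).
$$

Let $\mathrm{kl}$ denote the Bernoulli divergence and $H_2$ the binary entropy. Since $\Delta\to0$, we have uniformly

$$
\gamma_k:=\mathrm{kl}(\mu_k,\mu_k+2\Delta_k)=(2+o(1))\Delta_k^2/\sigma^2 .
$$

Up to the choice in slot $t$, the divergence of $\mathrm P_0$ from $\mathrm P_{s,k}$ is $\gamma_k(A_t-A_s)$. Apply data processing and the inequality $\mathrm{kl}(p,q)\ge p\ln(1/q)-H_2(p)$. Whenever $a_t\le\beta$, this gives

$$
\mathrm P_{s,k}(k(t)\ne k)\ge\exp\Big(-\frac{\gamma_k(A_t-A_s)+H_2(\beta)}{1-\beta}\Big). \tag{12}
$$

*Step 3: A bound for every sensing schedule.* For any $u_1,\dots,u_N\in[0,z]$,

$$
\sum_{i,j}e^{-|u_i-u_j|}\ge\frac{N^2}{1+z/2}. \tag{13}
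$$

To prove this, let $\omega$ be half the sum of Lebesgue measure on $[0,z]$ and unit masses at $0$ and $z$, as in [22]. Its mass is $1+z/2$, and $\int e^{-|u-w|}\omega(dw)=1$ for all $u\in[0,z]$. The kernel $e^{-|u-w|}$ is positive definite. Applying the Cauchy–Schwarz inequality to $\omega$ and the counting measure of the points gives (13).

Suppose $A\le\beta^2\ell$. Then at least $(1-\beta)\ell$ slots have $a_t\le\beta$. Keep only these slots in the sum defining $F_k$, and apply (12) and (13). With $\kappa=(1-\beta)^3e^{-H_2(\beta)/(1-\beta)}$, we obtain

$$
F_k\ge\kappa\Big(A+\frac{\beta\ell}{(K-1)(2+\gamma_kA)}\Big)\ge\kappa\Big(2\sqrt{\frac{\beta\ell}{(K-1)\gamma_k}}-\frac2{\gamma_k}\Big).
$$

Since $\rho_0=o(\Delta)$, we have $\ell\gamma_k/K\to\infty$, so the subtracted term is of lower order. If instead $A>\beta^2\ell$, then $F_k\ge(1-\beta)\beta^2\ell$, which eventually exceeds the last bound.

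Summing over $k$, each active block has regret at least

$$
(\kappa-o(1))\,\sigma\sqrt{2(K-1)\beta\ell}.
$$

The regret averaged over the random environment is therefore at least

$$
\Big(\frac{\kappa(1-2\beta)}{\sqrt{1+3\beta}}-o(1)\Big)\sigma\sqrt{2(K-1)Sn},
$$

uniformly over policies. Letting $\beta\downarrow0$ proves the theorem.
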